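# Sensing Matrices from Algebraic Curves Beyond the Drinfeld–Vlăduţ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Gao, Ge and Zhang build a binary sensing matrix from a curve over $\mathbb F_q$, a set $\mathcal P$ of rational points and a divisor $G$. Its coherence is at most $\deg G/|\mathcal P|$. We ask how small this ratio can be when $q$ is fixed and the number of columns grows exponentially with the number of rows. If the columns are counted by Riemann's inequality, the Drinfeld–Vlăduţ bound stops the ratio at $1/(\sqrt q-1)$. For $q=p^r$, with $p$ prime and $r\ge2$, we construct curves and divisors for which it is at most $r/(p^{r-1}-1)$. This passes the barrier whenever $r\ge3$ and $q>343$. In fixed characteristic it is optimal up to a factor $O(\log q)$. As an application, over every finite field and for every $s$, we obtain asymptotically good linear codes whose $s$-th componentwise powers are also asymptotically good.

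**Index Terms**—Algebraic curve, coherence, compressed sensing, Drinfeld module, Drinfeld–Vlăduţ bound, Schur product, special divisor.

## I. INTRODUCTION

In compressed sensing, a signal $x\in\mathbb R^N$ with few nonzero entries is recovered from $m\ll N$ measurements $y=\Phi x$. The matrix $\Phi$ has the restricted isometry property (RIP) of order $k$ with constant $\delta<1$ if
$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$$
for all $k$-sparse $x$. The RIP of order $2k$ with a small constant guarantees recovery of $k$-sparse signals by linear programming [5]. For deterministic matrices it is usually verified through the coherence $\mu(\Phi)$, the largest absolute inner product of two distinct normalized columns.

*Lemma 1.1 ([4, Proposition 1]):* A matrix with unit columns and coherence $\mu$ has the RIP of order $k$ with constant $(k-1)\mu$, provided this number is less than $1$.

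DeVore [6] obtained matrices of small coherence from polynomials over $\mathbb F_q$. Li, Gao, Ge and Zhang [10] replaced the polynomials by a Riemann–Roch space of dimension $\ell(G)$, evaluated on a set $\mathcal P$ of $n$ rational points. Their matrix has $qn$ rows, $q^{\ell(G)}$ columns, and coherence at most $\deg G/n$. We call $\deg G/n$ the *designed coherence* and $\ell(G)/n$ the *rate*.

Unlike polynomials, curves allow $n\to\infty$ over a fixed field. The number of columns is then exponential in the number of rows exactly when the rate stays bounded away from zero. This suggests a question.

> Over a fixed field, how small can the designed coherence be in a family of positive rate?

The standard way to ensure a positive rate is to take $\deg G$ larger than the genus. By the Drinfeld–Vlăduţ bound [16], this cannot give a limiting designed coherence below $1/(\sqrt q-1)$. That value is approached for square $q$ [7], [15], and the towers of Bassa, Beelen, Garcia and Stichtenoth [2] serve the other nonprime fields.

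Ben-Aroya and Ta-Shma [3] use divisors of degree far below the genus on Hermitian curves, but the field grows with $n$. Codes of positive rate and relative distance near $1-1/q$ can be obtained by combinatorial methods [1], or from curves by a counting argument over divisors [17]. In those constructions the distance does not come from the degree bound. The distinction matters because a degree bound also controls products of functions. We know of no earlier family of positive rate with limiting designed coherence below $1/(\sqrt q-1)$.

In this paper we construct such families. For $q=p^r$ with $r\ge2$, we reach designed coherence
$$\frac{r}{p^{r-1}-1}$$
at a positive rate depending on $q$. For $p=2$ this is $2\log_2q/(q-2)$, while no family can go below $1/(q+1)$. The divisors are highly special: their degree can be a small fraction of the genus, yet their dimension is proportional to $n$.

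Two ingredients come from earlier work. The curves are torsion covers for the trinomial Drinfeld modules used in [2] and studied by Gekeler [8]. The functions are products of reciprocals of torsion points. Pink and Schieder [12] and Pink [11] used such products, with the action of a $p$-group, to describe rings of Drinfeld modular forms. Our contribution is to show that a positive proportion of these products remain independent on a curve where they have very few poles compared with the number of rational points. The proof needs no moduli theory.

Section II collects the background. Section III reviews the construction of [10] and proves the main theorem. Section IV gives examples and the application to powers of codes. Section V concludes.

## II. BACKGROUND

### A. Curves and the Drinfeld–Vlăduţ Bound

Curves are smooth, projective and absolutely irreducible. We refer to [14] for the standard facts. For a divisor $G$ on a curve of genus $g$ over $\mathbb F_q$, let
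$$\mathcal L(G)=\{f\ne0:\operatorname{div}f+G\ge0\}\cup\{0\},\qquad \ell(G)=\dim\mathcal L(G).$$
The dimension is unchanged when the constants are extended to $\overline{\mathbb F}_q$. A nonzero $f\in\mathcal L(G)$ has at most $\deg G$ zeros outside the support of $G$. Riemann's inequality states that $\ell(G)\ge\deg G+1-g$.

*Theorem 2.1 ([16]):* For any sequence of curves $\mathcal X$ over $\mathbb F_q$ with $g\to\infty$,
$$\limsup\frac{|\mathcal X(\mathbb F_q)|}{g}\le\sqrt q-1.$$

Riemann's inequality says nothing unless $\deg G\ge g$. In that range, Theorem 2.1 forces $\liminf\deg G/n\ge1/(\sqrt q-1)$ as $n\to\infty$.

### B. Two Facts in Characteristic $p$

We replace Riemann's inequality by two classical facts. Let $E$ be a field of characteristic $p$.

*Lemma 2.2:* If $V\subset E$ is a finite additive subgroup and $u\in E\setminus V$, then $\sum_{v\in V}(u+v)^{-1}\ne0$.

*Proof:* The polynomial $A(X)=\prod_{v\in V}(X+v)$ is additive and separable, so $A'$ is a nonzero constant. The sum equals $A'(u)/A(u)$. ∎

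*Lemma 2.3:* Let $U$ be a finite $p$-group, and let $h:U\to E$ satisfy $\sum_\sigma h(\sigma)\ne0$. Then the matrix $(h(\rho\sigma))_{\rho,\sigma\in U}$ is invertible.

*Proof:* The augmentation ideal of the group algebra $E[U]$ is nilpotent. Hence $\alpha=\sum_\sigma h(\sigma)\sigma$ is a unit. The coefficient of $\rho$ in $\alpha\sum_\sigma y_\sigma\sigma^{-1}$ is $\sum_\sigma h(\rho\sigma)y_\sigma$. If all these coefficients vanish, then $y=0$. ∎

## III. MAIN RESULT

### A. Review of the Construction of Li, Gao, Ge and Zhang

Let $\mathcal P$ be a set of $n$ rational points, and let $G$ be a divisor of degree less than $n$ whose support avoids $\mathcal P$. Index the rows of $\Phi$ by $(P,a)\in\mathcal P\times\mathbb F_q$ and the columns by $f\in\mathcal L(G)$. The entry is $1/\sqrt n$ if $f(P)=a$, and $0$ otherwise.

*Theorem 3.1 ([10, Theorem 3.2]):* The $qn\times q^{\ell(G)}$ matrix $\Phi$ satisfies $\mu(\Phi)\le\deg G/n$.

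There is also a simple lower bound. A two-dimensional subspace of $\mathcal L(G)$ contains $q+1$ nonzero functions up to scalars, and one of them vanishes at each point of $\mathcal P$. So one of them has at least $n/(q+1)$ zeros in $\mathcal P$. Comparing its column with the column of $0$ gives
$$\frac1{q+1}\le\mu(\Phi)\le\frac{\deg G}{n}\qquad\text{if }\ell(G)\ge2.\tag{1}$$

### B. Main Construction

Let $b$ be a power of the prime $p$, let $r\ge2$, and put
$$q=b^r,\qquad\lambda=b^{r-1},\qquad\Pi=\prod_{j=1}^{r-1}(b^j-1).$$
Over the rational function field $\mathbb F_q(z)$, consider
$$\psi(X)=X+zX^{\lambda}-(1+z)X^q.$$
This polynomial is $\mathbb F_b$-linear, has derivative $1$, and satisfies $\psi(1)=0$.

Fix $i\ge1$, and let $W$ be the set of the $q^i$ roots of the $i$-th iterate of $\psi$. We make $W$ a module over $\mathbb F_b[T]/(T^i)$ by letting $T$ act as $\psi$. Since $|W|=b^{ri}$ and $|\ker T|=b^r$, this module is free of rank $r$. Put
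$$E=\overline{\mathbb F}_q(z,W),\qquad\Gamma=\operatorname{Gal}\bigl(E/\overline{\mathbb F}_q(z)\bigr),\qquad n=|\Gamma|.$$
Then $\Gamma$ is a subgroup of the group $\mathcal G$ of module automorphisms of $W$ that fix the element $1$.

*Lemma 3.2:* The field $E$ is the constant field extension of the function field of a curve $\mathcal X_i$ over $\mathbb F_q$. On this curve, $z$ is a function of degree $n$ with $n$ distinct zeros, all rational.

*Proof:* Let $P$ be a place of $E$ above $z=0$. The iterate of $\psi$ has coefficients in $\mathbb F_q[z]$. Its leading coefficient is a unit at $z=0$, and its derivative is $1$. Hence the elements of $W$ are regular at $P$ and take distinct values there.

An element of $\Gamma$ fixing $P$ acts trivially on the residue field $\overline{\mathbb F}_q$, so it fixes $W$ pointwise. Thus $\Gamma$ acts simply transitively on the places above $z=0$. It follows that the stabilizer $D$ of $P$ in $\operatorname{Gal}(E/\mathbb F_q(z))$ maps isomorphically onto $\operatorname{Gal}(\overline{\mathbb F}_q/\mathbb F_q)$.

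Let $\varphi\in D$ correspond to the $q$-th power map. At $z=0$, the polynomial $\psi$ reduces to $X-X^q$. For $u\in W$, both $\varphi(u)$ and $u-\psi(u)$ therefore lie in $W$ and take the value $u(P)^q$ at $P$. Hence
$$\varphi(u)=u-\psi(u).$$
So $\varphi$ acts on $W$ as the scalar $1-T$, and it commutes with $\Gamma$. Consequently $D$ fixes all $n$ places above $z=0$.

The fixed field $F$ of $D$ contains $z$, has full constant field $\mathbb F_q$, and satisfies $F\overline{\mathbb F}_q=E$. Let $\mathcal X_i$ be its curve. The zeros of $z$ are fixed by $\operatorname{Gal}(E/F)=D$, so they are rational. ∎

Let $\mathcal P$ be the set of zeros of $z$ on $\mathcal X_i$, and let $Z$ be the pole divisor of $z$. For an integer $t\ge0$, define
$$G=\Bigl\lfloor\frac{r+t}{\lambda-1}\,Z\Bigr\rfloor,$$
where each coefficient is rounded down. This divisor is effective, and its support avoids $\mathcal P$. Let $c_t$ be the number of tuples $(e_2,\dots,e_r)\in\{0,\dots,b-2\}^{r-1}$ with sum at most $t$. In particular, $c_0=1$.

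*Theorem 3.3:* For every prime power $b$ and all $r\ge2$, $i\ge1$ and $t\ge0$, we have $|\mathcal P|=n\ge\lambda^{i-1}$ and
$$\frac{\deg G}{n}\le\frac{r+t}{b^{r-1}-1},\qquad\frac{\ell(G)}{n}\ge\frac{c_t}{\Pi}.$$
If $r+t<b^{r-1}-1$, the resulting sensing matrix has $qn$ rows, at least $q^{c_tn/\Pi}$ columns, and coherence at most $(r+t)/(b^{r-1}-1)$.

*Proof:* The degree bound holds because $\deg Z=n$. The last assertion follows from the others and Theorem 3.1. It remains to bound $n$ and $\ell(G)$.

*Step 1: The number of points.* Extend the valuation at $z=\infty$ to an algebraic closure, normalized by $\nu(z)=-1$. Suppose that $0\le\nu(w)<1/(\lambda-1)$. The Newton polygon of $\psi(X)-w$ is the lower convex hull of
$$(0,\nu(w)),\quad(1,0),\quad(\lambda,-1),\quad(q,-1).$$
By the assumption on $w$, the second point lies above the segment joining the first and third. Hence $\psi(w')=w$ has a solution with
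$$\nu(w')=\frac{1+\nu(w)}{\lambda},$$
and this value again lies in $[0,1/(\lambda-1))$.

Start from $w=1$ and apply this $i-1$ times. For $i\ge2$ we obtain an element of $W$ with valuation
$$\frac{1+\lambda+\dots+\lambda^{i-2}}{\lambda^{i-1}}.$$
This fraction is in lowest terms. So some ramification index of $E/\overline{\mathbb F}_q(z)$ is at least $\lambda^{i-1}$, and $n\ge\lambda^{i-1}$.

*Step 2: The poles of reciprocal roots.* Let $\nu$ be the valuation at any place of $E$. We claim that every nonzero $u\in W$ satisfies
$$\nu(u)\le\frac{\max\{0,-\nu(z)\}}{\lambda-1}.\tag{2}$$
Otherwise both $zu^\lambda$ and $(1+z)u^q$ have larger valuation than $u$, so $\nu(\psi(u))=\nu(u)$. The same argument applies to $\psi(u)$ and all further iterates. None of them can vanish, which contradicts $u\in W$.

Let $L\subset E$ be the Riemann–Roch space of $G$ over $\overline{\mathbb F}_q$. By (2), every product of at most $r+t$ reciprocals of nonzero elements of $W$ lies in $L$.

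*Step 3: A matrix of large rank.* Choose a module basis $u_1,\dots,u_r$ of $W$ with $T^{i-1}u_1=1$. Then $\mathcal G$ consists of the automorphisms that fix $u_1$ modulo $TW$. Put
$$V_j=TW+\mathbb F_bu_1+\dots+\mathbb F_bu_{j-1}.$$
Let $U\subset\mathcal G$ be the subgroup of automorphisms $\sigma$ with $\sigma u_j\in u_j+V_j$ for all $j$. These $r$ images can be chosen independently, so $U$ is a $p$-group of order $\prod_j|V_j|$.

The groups $\mathcal G$ and $U$ are the full inverse images of two subgroups of $\mathrm{GL}_r(\mathbb F_b)$: the stabilizer of a nonzero vector and the upper unitriangular group. Their orders are $b^{r(r-1)/2}\Pi$ and $b^{r(r-1)/2}$. Hence
$$[\mathcal G:U]=\Pi.\tag{3}$$

For $\rho\in\mathcal G$, define
$$h(\rho)=\prod_{j=1}^r\frac1{\rho(u_j)},\qquad f_j(\rho)=\sum_{v\in V_j}\frac1{\rho(u_j+v)}.$$
Lemma 2.2 gives $f_j(\rho)\ne0$. The description of $U$ gives
$$\sum_{\sigma\in U}h(\rho\sigma)=\prod_{j=1}^rf_j(\rho)\ne0.\tag{4}$$

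Form a matrix $M$ over $E$ with rows indexed by $\rho\in\mathcal G$. Its columns are indexed by pairs $(\sigma,e)$, where $\sigma\in U$ and $e$ is one of the tuples counted by $c_t$. Its entries are
$$M(\rho;\sigma,e)=h(\rho\sigma)\prod_{j=2}^rf_j(\rho)^{e_j}.$$
By Step 2, all entries lie in $L$. We claim that the columns are linearly independent over $E$.

Let $(x_{\sigma,e})$ be a vector in the kernel. For $d_2,\dots,d_r\in\mathbb F_b^*$, let $d\in\mathcal G$ fix $u_1$ and send $u_j$ to $d_ju_j$. If $\rho\in U$, then $d\rho$ maps $u_j+V_j$ onto $d_j(u_j+V_j)$. Thus $f_j(d\rho)=d_j^{-1}f_j(\mathrm{id})$, and the rows indexed by $dU$ read
$$\sum_{\sigma\in U}h(d\rho\sigma)\,y_\sigma(d)=0\quad(\rho\in U),\qquad y_\sigma(d)=\sum_ex_{\sigma,e}\prod_{j=2}^r\bigl(d_j^{-1}f_j(\mathrm{id})\bigr)^{e_j}.$$
By (4) and Lemma 2.3, $y_\sigma(d)=0$ for all $\sigma$ and $d$. Since $0\le e_j\le b-2$, the characters $d\mapsto\prod_jd_j^{-e_j}$ are distinct, and hence linearly independent. Therefore every $x_{\sigma,e}$ is zero, and
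$$\operatorname{rank}M=c_t|U|.\tag{5}$$

*Step 4: The dimension.* Partition the rows of $M$ into the cosets $\Gamma\rho$. For $\gamma\in\Gamma$ we have
$$M(\gamma\rho;\sigma,e)=\gamma\bigl(M(\rho;\sigma,e)\bigr).$$
Expand the entries of row $\rho$ in a basis $a_1,\dots,a_{\ell(G)}$ of $L$. The coefficients are constants, so they are fixed by $\Gamma$. The block indexed by $\Gamma\rho$ is therefore the product of the matrix $(\gamma(a_j))_{\gamma,j}$ with a constant matrix. Its rank is at most $\ell(G)$.

There are $|\mathcal G|/n$ blocks. By (3) and (5),
$$c_t|U|\le\frac{|\mathcal G|}{n}\,\ell(G)=\frac{\Pi\,|U|}{n}\,\ell(G).$$
This gives $\ell(G)\ge c_tn/\Pi$. ∎

We now return to the question of Section I. Let $\mu_q$ be the infimum of $\limsup\deg G/n$ over all sequences of triples $(\mathcal X,\mathcal P,G)$ over $\mathbb F_q$, with $G$ supported outside $\mathcal P$, such that $n\to\infty$ and $\liminf\ell(G)/n>0$.

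*Corollary 3.4:* If $q=p^r$ with $p$ prime and $r\ge2$, then
$$\frac1{q+1}\le\mu_q\le\frac r{p^{r-1}-1}.$$
In particular, $\mu_q=q^{-1+o(1)}$ as $r\to\infty$. If $r\ge3$ and $q>343$, then $\mu_q<1/(\sqrt q-1)$.

*Proof:* The lower bound follows from (1). The upper bound is Theorem 3.3 with $b=p$ and $t=0$.

For $r\ge3$ we have $p^{r-1}-1>p^{r/2-1}(\sqrt q-1)$, so the last assertion holds whenever $p^{r/2-1}\ge r$. This is the case for $p=2$ and $r\ge8$, for $p=3$ and $r\ge5$, for $p\in\{5,7\}$ and $r\ge4$, and for $p\ge11$ and $r\ge3$. These cases include every $q>343$ with $r\ge3$. ∎

## IV. EXAMPLES

### A. Characteristic Two

Take $b=2$ and $t=0$. The table compares the reciprocal of the designed coherence, which determines the RIP order in Lemma 1.1.

| $q$ | Limit for $\deg G\ge g$: $\sqrt q-1$ | Theorem 3.3: $(2^{r-1}-1)/r$ |
|---|---|---|
| $2^8$ | 15 | 15.9 |
| $2^{12}$ | 63 | 170.6 |
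| $2^{16}$ | 255 | 2047.9 |
| $2^{20}$ | 1023 | 26214.4 |

Thus designed coherence $1/k$ at positive rate requires only a field of size $O(k\log k)$, whereas Riemann's inequality requires size at least $k^2$. The guaranteed rate $1/\Pi$ is small, of order $2^{-r(r-1)/2}$. The gain is in the field size, and we do not claim fewer rows than other known sensing matrices.

### B. Cubic Fields

Let $q=b^3$ with $b\ge3$, and let $0\le t\le b-2$. Theorem 3.3 gives designed coherence at most $\mu$ and rate at least $R$, where
$$\mu=\frac{t+3}{b^2-1},\qquad R=\frac{(t+1)(t+2)}{2(b-1)(b^2-1)}.$$

The towers in [2] have asymptotically at least $2(b^2-1)/(b+2)$ rational points per unit of genus. At the same $\mu$, Riemann's inequality then guarantees the rate
$$R_0=\mu-\frac{b+2}{2(b^2-1)}.$$
A direct calculation gives
$$R-R_0=\frac{(b-t-2)(b-t-3)}{2(b-1)(b^2-1)}.$$
The two guarantees agree at $t=b-2$ and $t=b-3$, and ours is larger for every smaller $t$. The old guarantee vanishes near $\mu=1/(2b)$. Ours stays positive down to $\mu=3/(b^2-1)$.

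At $t=0$, the number of rows is
$$m\le b^6\ell(G)=O\!\left(\frac{\log N}{\mu^3\log(1/\mu)}\right).$$
Optimal towers over square fields give the same order of $m$, but they need $q$ of order $\mu^{-2}$. Here $q$ has order $\mu^{-3/2}$.

### C. Powers of Codes over Small Fields

For a linear code $C$, let $C^{*s}$ be the span of all componentwise products of $s$ codewords. Randriambololona [13] constructed asymptotically good binary codes with asymptotically good squares, leaving higher powers open.

His method concatenates an algebraic geometry code with a small inner code and bounds the degrees of products of Frobenius conjugates. For squares, a designed coherence of order $q^{-1/2}$ is just enough. Higher powers need a smaller one, which Theorem 3.3 supplies. The proof below follows his method.

*Theorem 4.1:* Let $b$ be a prime power, $s\ge1$ an integer, and $0<\varepsilon<1$. There are linear codes $C$ over $\mathbb F_b$ of unbounded length, with rate at least a positive constant depending on $b,s,\varepsilon$, such that $C^{*s}$ has relative distance at least $(1-\varepsilon)2^{-s}$. Both $C$ and $C^{*s}$ form asymptotically good families.

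*Proof:* Choose $r>s$ so large that
$$\frac{Br}{b^{r-1}-1}<\varepsilon,\qquad\text{where }B=s\,b^{\,r-\lceil r/s^2\rceil}.$$
Take $q=b^r$, and take $\mathcal P$ and $G$ from Theorem 3.3 with $t=0$. Then $B\deg G<\varepsilon n$. Let $\operatorname{Tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_b$, and put
$$C=\bigl\{(\operatorname{Tr}(cf(P)))_{(P,c)\in\mathcal P\times\mathbb F_q}:f\in\mathcal L(G)\bigr\}.$$
This code has length $qn$ and dimension $r\ell(G)$. Its rate is at least $r/(q\Pi)$.

A word of $C^{*s}$ has the form
$$w(P,c)=\sum_\alpha\prod_{a=1}^s\operatorname{Tr}(cf_{\alpha,a}(P)),\qquad f_{\alpha,a}\in\mathcal L(G).$$
We have $w(P,0)=0$. For $c\ne0$, expanding the traces gives
$$w(P,c)=\sum_{e\bmod(q-1)}c^eH_e(P),\qquad H_e(P)=\sum_{(j_1,\dots,j_s)}\sum_\alpha\prod_{a=1}^sf_{\alpha,a}(P)^{b^{j_a}}.$$
Here the tuples run over the elements of $(\mathbb Z/r\mathbb Z)^s$ with $\sum_ab^{j_a}\equiv e\pmod{q-1}$. The block $w(P,\cdot)$ vanishes exactly when all $H_e(P)$ vanish.

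Suppose $w\ne0$, and choose $e$ such that $H_e$ is not identically zero on $\mathcal P$. Let $J\subset\mathbb Z/r\mathbb Z$ be the set of indices that occur in the tuples for $e$. We claim that $|J|\le s^2$.

Given such a tuple, repeatedly replace $b$ copies of an index $j$ by one copy of $j+1$. There are at most $s-1$ replacements. The final multiset is nonempty, has at most $s<r$ members, and has multiplicities less than $b$. It is therefore the base-$b$ expansion of the unique integer in $[1,q-2]$ congruent to $e$, so it depends only on $e$. Each original index lies at most $s-1$ steps below one of its members. This proves the claim.

By the claim, there is a cyclic gap of length at least $\lceil r/s^2\rceil$ between consecutive members of $J$. So some shift $J+k$ lies in $\{0,\dots,r-\lceil r/s^2\rceil\}$ modulo $r$. Since all values $f_{\alpha,a}(P)$ lie in $\mathbb F_q$ and $G$ is effective, $H_e^{b^k}$ agrees on $\mathcal P$ with a function in $\mathcal L(BG)$. This function is nonzero, so it has fewer than $\varepsilon n$ zeros in $\mathcal P$. Hence at least $(1-\varepsilon)n$ blocks of $w$ are nonzero.

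Each block is a polynomial function of degree at most $s$ on $\mathbb F_q\cong\mathbb F_b^r$. Write $s=s_1(b-1)+s_0$ with $0\le s_0<b-1$. By the minimum distance of Reed–Muller codes [9], a nonzero block has relative weight at least
$$(1-s_0/b)\,b^{-s_1}\ge2^{-s}.$$
This proves the distance bound.

Finally, the $s$-th power of a codeword has the same support as the codeword, so the distance of $C$ is at least that of $C^{*s}$. The $s$-th powers of the rows of a systematic generator matrix are independent, so $\dim C^{*s}\ge\dim C$. Both families are therefore asymptotically good. ∎

## V. CONCLUSION

The value $1/(\sqrt q-1)$ limits what Riemann's inequality can certify, but it does not limit the sensing matrices of [10]. For $q=p^r$ with $r\ge2$, special divisors give positive rate at designed coherence $r/(p^{r-1}-1)$. In fixed characteristic, this determines the optimum up to a logarithmic factor. The same divisors give good codes with good powers of any fixed order over every finite field.

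Three questions remain. Our bounds on $\mu_q$ differ by a factor of about $pr$. The construction does not pass the barrier when $q$ is a prime or the square of a prime. Its guaranteed rate also decreases quickly with $r$, and we do not know how much of that loss is necessary.
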